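# Mode Scheduling without Mode Insertion: Error Bounds for Gradient Descent on the Switching Times of a Cyclic Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how good a schedule is obtained by gradient descent on the $N$ switching times of a fixed cyclic modal sequence, when no mode is ever inserted. The system is smooth and autonomous, with finitely many modes and an integral cost. We prove three bounds for gradient projection with a suitable step size of order $1/N$, started from equally spaced times. Without convexity, one of the first $k$ iterates satisfies the minimum principle up to an integrated error $O(k^{-1/2}+N^{-1/2})$. If the relaxed cost is convex, the cost of the $k$th iterate is within $O(1/k+1/N)$ of the infimum over all schedules. If moreover there are two modes, it is within $O(1/k+1/N^2)$, and in general no schedule with $N$ switches improves on the order $N^{-2}$. This holds although the switching-time problem can have local minima whose excess cost does not decrease with $N$. Corresponding bounds hold for the Armijo algorithm of Egerstedt, Wardi, and Axelsson, the last one when the Armijo constant is at least $1/2$. Their numerical example is shown to have a convex relaxed cost.

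**Keywords.** Switched dynamical systems, switching-time optimization, mode scheduling, gradient projection, relaxed controls.

## I. Introduction

Consider a switched system of the form

$$\dot x(t)\in\{g_1(x(t)),\ldots,g_m(x(t))\},\qquad t\in[0,T],\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

whose schedule is to be chosen so as to minimize the cost $J=\int_0^TL(x(t))dt$. A schedule has a discrete part, the modal sequence, and a continuous part, the switching times. Egerstedt, Wardi, and Axelsson [6] treat the continuous part by gradient projection, and the discrete part by inserting new modes wherever a sensitivity formula predicts a gain.

Mode insertion has since been developed into algorithms that converge to stationarity (see [1], [3], [8], [15]). Refs. [2], [12], [14] instead compute with relaxed controls and convert them into schedules, and the rounding error in [12] is of first order in the grid size. A third approach fixes a sequence that cycles through the modes many times and lets unwanted intervals shrink to zero length [7], [9], [13]. It is simple, but it leads to nonconvex programs with additional local minima [11]. Thus Ref. [13], which starts from equally spaced times, claims only local optimality. We know of no bound on how far from the global infimum such a descent may end.

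This paper asks whether the insertion phase of [6] is needed once the sequence is long. Poor local minima do exist for long sequences, even when the relaxed problem is convex. However, their switching times are bunched together, and we show that a descent started from well-spread times becomes nearly optimal before such bunching can occur. For a convex relaxed cost and equally spaced initial times, the resulting error is $O(1/N)$ for any number of modes. For two modes it is $O(N^{-2})$, which is the best order that can be guaranteed by any method. Nothing is assumed about the optimal relaxed control, which may be non-unique and may have singular arcs or infinitely many switches. Without convexity we obtain approximate stationarity with respect to mode insertions.

The idea that a descent with many parameters succeeds because it need not travel far is familiar in machine learning [10], and Ref. [4] obtains global convergence from densely spread particles in a different problem. The estimates needed here rest on the ordering of the switching times and on the telescoping form of the gradient formula of [6].

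Section II sets up the problem and the algorithms. Section III treats any number of modes, and Section IV obtains the optimal order for two modes. Section V contains two examples, and Section VI lists what remains open.

## II. Problem Formulation and Two Algorithms

The following hypothesis, which is that of [6], is in force throughout.

**Assumption 2.1.** The functions $g_1,\ldots,g_m$ ($m\ge2$) and $L$ are twice continuously differentiable, and $\|g_\alpha(x)\|\le K_0(\|x\|+1)$ for some $K_0$ and all $x$ and $\alpha$.

Let $N+1$ be a multiple of $m$, and fix the modal sequence $\alpha(i)\equiv i\pmod m$, $i=1,\ldots,N+1$. The variable is $\bar\tau=(\tau_1,\ldots,\tau_N)^T$, in the set $\Lambda$ defined by $0=\tau_0\le\tau_1\le\cdots\le\tau_{N+1}=T$. Mode $\alpha(i)$ is used on $I_i:=[\tau_{i-1},\tau_i]$, whose length is $\ell_i=\ell_i(\bar\tau):=\tau_i-\tau_{i-1}$. The intervals $[\tau_{(j-1)m},\tau_{jm}]$ are called *cycles*.

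A *relaxed control* is a measurable function $u=(u_1,\ldots,u_m)$ with $u_\alpha\ge0$ and $\sum_\alpha u_\alpha=1$. Its state and costate are defined by

$$\dot x=\sum_\alpha u_\alpha g_\alpha(x),\quad x(0)=x_0;\qquad \dot p=-\sum_\alpha u_\alpha Dg_\alpha(x)^Tp-\nabla L(x),\quad p(T)=0,$$

and its cost is denoted by $\mathcal J(u)$. Schedules are special relaxed controls. Define

$$H_\alpha(t):=L(x(t))+p(t)^Tg_\alpha(x(t)),\qquad \omega:=\sum_\alpha u_\alpha H_\alpha-\min_\alpha H_\alpha,\qquad \theta:=\int_0^T\omega\,dt.$$

For a schedule, $-\omega(t)$ is the most negative insertion gradient at time $t$ [6, Prop. 4.1]. The minimum principle is the condition $\theta=0$.

We use the following standard facts [2], [16]. The relaxed controls form a weak-* compact set in which the schedules are dense. The pairs $(x,p)$ are uniformly bounded. In the uniform norm, they depend on $u$ continuously for the weak-* topology and Lipschitz continuously for the $L^1$ norm. Finally, the derivative of $\mathcal J$ at $u$ in the direction $w-u$ is $\int\sum_\alpha(w_\alpha-u_\alpha)H_\alpha dt$.

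Hence $J^*:=\min\mathcal J$ is the infimum of $J$ over all schedules, with all modal sequences. We write $\Delta(\bar\tau):=J(\bar\tau)-J^*$. If $\mathcal J$ is convex, then $\Delta\le\theta$. We also fix $B>0$ such that, for every $u$, each $H_\alpha$ is bounded by $B$ and has Lipschitz constant $B$.

By [6, Props. 2.2 and 3.1], $J$ is continuously differentiable on $\Lambda$, and its gradient $\bar q$ has the components $q_i=H_{\alpha(i)}(\tau_i)-H_{\alpha(i+1)}(\tau_i)$. Since the system is autonomous, $H_{\alpha(i)}$ has a constant value $E_i$ on $I_i$. Therefore

$$q_i=E_i-E_{i+1}. \tag{2}$$

The schedules $\bar\tau$ and $\bar\tau'$ differ on a set of measure at most $\sqrt N\|\bar\tau-\bar\tau'\|$, so their values of $q_i$ differ by at most a constant times this quantity. Thus $\bar q$ has a Lipschitz constant $M_0N$, with $M_0$ independent of $N$.

Let $\Pi$ denote the Euclidean projection onto $\Lambda$. Let $\bar h(\bar\tau)$ be the projection of $-\bar q(\bar\tau)$ onto the cone of feasible directions at $\bar\tau$, and let $\gamma:=\|\bar h(\bar\tau)\|$. Since $-\bar q-\bar h$ is normal to $\Lambda$ at $\bar\tau$,

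$$\langle\bar q(\bar\tau),\bar\tau-\bar\xi\rangle\le\gamma\,\|\bar\tau-\bar\xi\|\qquad\text{for all }\bar\xi\in\Lambda. \tag{3}$$

**Algorithm 2.1** (Algorithm 3.1 of [6]).

*Given:* $\rho,\beta_0\in(0,1)$, $\bar z>0$, and $\bar\tau^0\in\Lambda$.

*Step $k$.* Let $z$ be the largest number in $(0,\bar z]$ with $\bar\tau^k+z\bar h(\bar\tau^k)\in\Lambda$. Set $\bar\tau^{k+1}=\bar\tau^k+\zeta_k\bar h(\bar\tau^k)$, where $\zeta_k$ is the largest of $z,\beta_0z,\beta_0^2z,\ldots$ for which the cost decreases by at least $\rho\zeta_k\|\bar h(\bar\tau^k)\|^2$. ■

Methods that truncate their steps at the boundary can jam [17], and we do not rely on any convergence theorem for Algorithm 2.1. To obtain iteration counts we also consider the usual fixed-step method.

**Algorithm 2.2.**

*Given:* $c\in(0,1/M_0]$ and $\bar\tau^0\in\Lambda$.

*Step $k$.* Set $\bar\tau^{k+1}=\Pi(\bar\tau^k-\zeta_k\bar q(\bar\tau^k))$, where $\zeta_k=c/N$. ■

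For a run of either algorithm, define the *initial mesh* and the *accumulated step size* by

$$\eta:=\max_{0\le i\le N+1-m}(\tau^0_{i+m}-\tau^0_i),\qquad s_k:=\sum_{j<k}\zeta_j.$$

Note that $N\ge T/\eta$. We put $\Gamma:=\sqrt\eta\,\gamma$, and write $\Delta_k,\theta_k,\gamma_k,\Gamma_k$ for the values at $\bar\tau^k$. The letter $C$ denotes constants that depend only on the control problem and on $\rho$ or $c$. They never depend on $N$, $k$, or $\bar\tau^0$. Any further dependence is shown by a subscript.

We will need the Kuhn-Tucker description of the projection. A point $\bar y'\in\Lambda$ equals $\Pi(\bar y)$ if and only if there are $\mu_1,\ldots,\mu_{N+1}\ge0$ such that

$$y'_i=y_i+\mu_i-\mu_{i+1}\quad(1\le i\le N),\qquad\mu_i\,\ell_i(\bar y')=0\quad(1\le i\le N+1). \tag{4}$$

**Lemma 2.1.** For both algorithms $\Delta_k$ is nonincreasing, and the following hold for every $k$.

(i) $\bar\tau^{k+1}=\Pi(\bar\tau^k-\zeta_k\bar q(\bar\tau^k))=\Pi(\bar\tau^k+\zeta_k\bar h(\bar\tau^k))$.

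(ii) For Algorithm 2.1, $\sum_{j\ge k}\zeta_j\gamma_j^2\le\Delta_k/\rho$.

(iii) For Algorithm 2.2, $\sum_{j>k}\zeta_j\gamma_j^2\le8\Delta_k$, $\ \zeta_k\gamma_k^2\le C$, and $\zeta_k\le C\eta$.

*Proof.* For (i) it suffices to show that the two projections coincide. Let $\bar y=\bar\tau+\zeta\bar h$ and $\bar y'=\Pi(\bar y)$. If $\ell_i(\bar y')>0$ then $\mu_i=0$, and (4) gives $\ell_i(\bar y')\le\ell_i(\bar y)$. Hence $\ell_i(\bar y)=0$ implies $\ell_i(\bar y')=0$. Now $h_i=-q_i+\mu'_i-\mu'_{i+1}$, with multipliers $\mu_i'\ge0$ that vanish unless $\ell_i(\bar\tau)=\ell_i(\bar y)=0$. The multipliers $\mu_i+\zeta\mu_i'$ therefore show that $\bar y'=\Pi(\bar\tau-\zeta\bar q)$.

Part (ii) follows by summing the Armijo inequalities.

For (iii), let $r=\|\bar\tau^{j+1}-\bar\tau^j\|$. Since $\zeta_jM_0N\le1$, the usual descent inequality gives $\Delta_j-\Delta_{j+1}\ge r^2/(2\zeta_j)$. The vector $(\bar\tau^j-\bar\tau^{j+1})/\zeta_j-\bar q(\bar\tau^j)$ is normal to $\Lambda$ at $\bar\tau^{j+1}$, and $\gamma_{j+1}$ is the distance from $-\bar q(\bar\tau^{j+1})$ to the normal cone. Thus $\gamma_{j+1}\le2r/\zeta_j$, and the first bound follows. The other two follow from $\|\bar q\|^2\le4B^2N$ and $N\ge T/\eta$. ■

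**Lemma 2.2.** Suppose that $\Delta_j\le\kappa\Gamma_j$ for all $j<k$. Then $s_k\Delta_k\le C_\kappa\eta$, and for every $E>0$,

$$\sum_{j<k:\ E<\Delta_j\le2E}\zeta_j\Gamma_j\le C_\kappa\eta. \tag{5}$$

*Proof.* Each term in (5) is at most $\kappa\eta\zeta_j\gamma_j^2/E$. Lemma 2.1 then bounds the sum by $C\kappa\eta$, apart from its first term in the case of Algorithm 2.2. That term equals $(\zeta_j\eta)^{1/2}(\zeta_j\gamma_j^2)^{1/2}\le C\eta$. This proves (5).

Since $\Gamma_j\ge E/\kappa$ in (5), the step sizes occurring there add up to at most $C_\kappa\eta/E$. If $\Delta_k>0$, summing over $E=2^{\nu-1}\Delta_k$, $\nu=0,1,\ldots$, gives the bound on $s_k\Delta_k$. ■

## III. Spacing of the Switching Times and Error Bounds

This section allows any number of modes. We measure the bunching of the switching times by

$$Q(\bar\tau):=\sum_{i=0}^{N'}d_i^2,\qquad d_i:=\tau_{i+m}-\tau_i,\qquad N':=N+1-m.$$

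Since $\sum d_i\le mT$, we have $Q(\bar\tau^0)\le mT\eta$. The first lemma says that, while $Q$ is small, moving the existing switching times does almost as well as inserting modes.

**Lemma 3.1.** For every $\bar\tau\in\Lambda$, $\ \theta\le\gamma\sqrt{mQ}+BQ$.

*Proof.* Construct $\bar\xi\in\Lambda$ by keeping the endpoints of the cycles and giving each cycle entirely to one of its indices with the least value of $E_i$. Denote this least value, for the cycle of index $i$, by $\underline E_i$. Then $\|\bar\tau-\bar\xi\|^2\le mQ$. By (2) and summation by parts,

$$\langle\bar q,\bar\tau-\bar\xi\rangle=\sum_iE_i\big(\ell_i(\bar\tau)-\ell_i(\bar\xi)\big)=\sum_i\ell_i(\bar\tau)(E_i-\underline E_i).$$

Every mode has an interval, possibly of zero length, in every cycle. Hence $\omega\le E_i-\underline E_i+Bd$ on $I_i$, where $d$ is the length of the cycle. Integrate and apply (3). ■

The next lemma shows that $Q$ does stay small. Its proof compares the switching times with their own shift by one cycle, as in the method of difference quotients.

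**Lemma 3.2.** If $s_k\le1$, then $Q(\bar\tau^k)\le C\eta$.

*Proof.* Since $Q\le mT^2$, we may assume that $\eta$ is small. Consider a step from $\bar\tau$ to $\bar\tau^+$. By Lemma 2.1(i), (2), and (4) with rescaled multipliers,

$$\tau_i^+-\tau_i=-\zeta q_i+\zeta(\mu_i-\mu_{i+1})=\zeta(e_{i+1}-e_i),\qquad e_i:=E_i-\mu_i, \tag{6}$$

where $\mu_i\ge0$ and $\mu_i\ell_i^+=0$.

We claim that $|e_i|\le B$, and hence that $0\le\mu_i\le2B$. Clearly $e_i\le B$. Suppose that $\min_je_j<-B$, and let $i$ be any minimizing index. Then $\mu_i>0$, so $\ell_i^+=0$. By (6), the sum of $\zeta(e_j-e_i)$ over the neighbors $j$ of $i$ equals $\ell_i^+-\ell_i\le0$. The neighbors are therefore minimizing too. It follows that all the $\ell_i^+$ vanish, which is impossible.

The right-hand side of (6) telescopes, and so

$$\Big|\sum_{i=a}^b(\tau_i^j-\tau_i^0)\Big|\le2Bs_j\le2B\qquad(1\le a\le b\le N,\ j\le k).$$

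Let $r=\lceil\eta^{-1/2}\rceil$ and $r'=r+m$. For small $\eta$ we have $2r'\le N$. Averaging over $r'<i\le2r'$ gives $\tau^j_{r'}\le2r'\eta+2B/r'\le C\sqrt\eta$. Likewise $T-\tau^j_{N+1-r'}\le C\sqrt\eta$. Call $i$ an *outer* index if $i\le r$ or $i\ge N'-r$. We have shown that, at all iterates up to the $k$th,

$$\sum_{i\text{ outer}}d_i\le C\sqrt\eta. \tag{7}$$

Define the weights $w_i=\min\{1,i/r,(N'-i)/r\}$, and let $W=\sum w_id_i^2$. With $\nu_i:=\mu_{i+m}-\mu_i$, Eq. (6) gives

$$d_i^+=d_i-\zeta(q_{i+m}-q_i)+\zeta(\nu_i-\nu_{i+1}),\qquad0<i<N'. \tag{8}$$

Here $|q_{i+m}-q_i|\le2Bd_i$, because $q_i$ and $q_{i+m}$ are the values of the same function $H_{\alpha(i)}-H_{\alpha(i+1)}$ at $\tau_i$ and $\tau_{i+m}$. Since $w_0=w_{N'}=0$,

$$\sum_{i=1}^{N'-1}w_id_i^+(\nu_i-\nu_{i+1})=\sum_{i=1}^{N'}w_i\nu_i(\ell^+_{i+m}-\ell_i^+)+\sum_{i=1}^{N'}\nu_i(w_i-w_{i-1})d^+_{i-1}.$$

By complementarity, $\nu_i(\ell^+_{i+m}-\ell^+_i)=-\mu_{i+m}\ell_i^+-\mu_i\ell^+_{i+m}\le0$. By (7), the last sum is at most $(2B/r)C\sqrt\eta\le C\eta$. Multiplying (8) by $w_id_i^+$ and summing, we obtain

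$$W^+\le(1+2B\zeta)\sqrt{WW^+}+C\zeta\eta,$$

and hence $W^+\le(1+2B\zeta)^2W+2C\zeta\eta$. Therefore $W(\bar\tau^k)\le e^{4B}(mT+2C)\eta$. The weights equal $1$ except at outer indices, and by (7) these contribute at most $C\eta$ to $Q$. ■

**Proposition 3.1.** For both algorithms and every $k\ge1$,

$$\min_{j<k}\theta_j\le C\sqrt{\eta/\min\{s_k,1\}}.$$

*Proof.* By Lemmas 3.1 and 3.2,

$$\theta_j\le C(\Gamma_j+\eta)\qquad\text{whenever }s_j\le1. \tag{9}$$

Let $k'$ be the first index with $s_{k'}>1$ if $s_k>1$, and let $k'=k$ otherwise. Then (9) holds for $j<k'$, and $s_{k'}\ge\min\{s_k,1\}$. By Lemma 2.1, $\sum_j\zeta_j\gamma_j^2\le C$. Hence $\gamma_j^2\le C/s_{k'}$ for some $j<k'$. ■

Suppose that every relaxed control with $\theta=0$ is optimal. By weak-* compactness, small $\theta$ then forces small $\Delta$. Since the cost is nonincreasing, Proposition 3.1 shows that $\Delta_k\to0$ uniformly as $\eta/\min\{s_k,1\}\to0$. The next result gives a rate under a stronger hypothesis.

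**Proposition 3.2.** Suppose that $\Delta\le\kappa\theta$ for all schedules, as is the case with $\kappa=1$ when $\mathcal J$ is convex. Then, for both algorithms and every $k\ge1$,

$$\Delta_k\le C_\kappa\big(\eta+\min\{\eta/s_k,\ \sqrt\eta\,\gamma_k\}\big).$$

*Proof.* By (9) there is a constant $C'=C_\kappa$ such that $\Delta_j\le C'(\Gamma_j+\eta)$ whenever $s_j\le1$. We may assume that $\Delta_k>2C'\eta$. With $k'$ as above, $\Delta_j\le2C'\Gamma_j$ for $j<k'$. Lemma 2.2 gives $\Delta_k\le\Delta_{k'}\le C_\kappa\eta/\min\{s_k,1\}$. This proves the bound involving $s_k$, and both bounds when $s_k>1$. When $s_k\le1$, the bound involving $\gamma_k$ follows from (9). ■

## IV. The Optimal Order for Two Modes

In this section $m=2$ and $\mathcal J$ is convex. To reach an error of order $\eta^2$ we must control the run up to $s_k$ of order $1/\eta$, far beyond the range of Lemma 3.2. For a convex function one would use the fact that gradient descent approaches every minimizer. The function $J(\bar\tau)$ is not convex, but we will prove an approximate form of this fact whose errors are summable.

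We identify a relaxed control with the scalar $u=u_2$, and put $\phi:=H_2-H_1$ and $\phi^\pm:=\max\{\pm\phi,0\}$. Then $\phi(T)=0$ and $\omega=\phi^+u+\phi^-(1-u)$. Writing $\phi_u$ when the control has to be specified, convexity gives

$$\mathcal J(u)-\mathcal J(w)\le\int_0^T\phi_u\,(u-w)\,dt. \tag{10}$$

A direct computation shows that

$$\dot\phi=p^T(Dg_2\,g_1-Dg_1\,g_2)(x)-\nabla L(x)^T(g_2-g_1)(x). \tag{11}$$

The right-hand side is a $C^1$ function of $(x,p)$ that does not involve $u$. Enlarging $B$, we may assume that $\dot\phi$ is always bounded by $B$ and has Lipschitz constant $B$.

Fix a minimizer $u^*$ of $\mathcal J$. For a schedule with switching function $\phi$, define $\omega^*:=\phi^+u^*+\phi^-(1-u^*)\ge0$. Then $\phi\,(u-u^*)=\omega-\omega^*$.

The first interval needs separate treatment, because its left endpoint cannot move.

**Lemma 4.1.** Let $\bar\tau\in\Lambda$ and $\ell=\ell_1$. Then

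$$\Delta\le\int_\ell^T\omega\,dt-\int_{\min\{2\ell,T\}}^T\omega^*dt+2\ell\,\phi^-(\ell)+C\ell^3.$$

*Proof.* Since $\Delta$ and $\omega^*$ are bounded, it suffices to consider small $\ell$. Let $w$ equal $u^*$ on $[2\ell,T]$. On $[0,2\ell]$ let it be the indicator of $[t_0,2\ell]$, with $t_0$ chosen so that $\int_0^{2\ell}(w-u^*)dt=0$. We claim that $\mathcal J(w)-J^*\le C\ell^3$.

If $\dot\phi_{u^*}(0)\ne0$, then $\phi_{u^*}$ has no zero in some interval $(0,\epsilon)$. By the minimum principle, $u^*$ is identically $0$ or identically $1$ there, and so $w=u^*$ for small $\ell$. If $\dot\phi_{u^*}(0)=0$, then (11) and $\|w-u^*\|_{L^1}\le2\ell$ give $|\dot\phi_w|\le C\ell$ on $[0,2\ell]$. By (10),

$$\mathcal J(w)-J^*\le\int_0^{2\ell}\big(\phi_w(t)-\phi_w(0)\big)(w-u^*)\,dt\le C\ell^3.$$

This proves the claim.

It follows from (10) that $\Delta\le\int\phi\,(u-w)dt+C\ell^3$, where $u$ is the schedule $\bar\tau$. The part of this integral over $[2\ell,T]$ is $\int_{2\ell}^T(\omega-\omega^*)dt$. Recall that $u=0$ on $[0,\ell]$. If $t_0\ge\ell$, the remaining part is at most $\int_\ell^{2\ell}\omega\,dt$. If $t_0<\ell$, it equals

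$$\int_\ell^{2\ell}\phi\,\big(u-\mathbf 1_{[2\ell-t_0,2\ell]}\big)dt-\int_{t_0}^{2\ell-t_0}\phi\,dt.$$

The first term is at most $\int_\ell^{2\ell}\omega\,dt$. The interval in the second term is symmetric about $\ell$, so by Taylor's formula that term contributes at most $2\ell\phi^-(\ell)+B\ell^3$. ■

We now fix a reference point $\bar\xi\in\Lambda$ by rounding $u^*$ on the initial cycles:

$$\xi_{2j}=\tau^0_{2j},\qquad\xi_{2j}-\xi_{2j-1}=\int_{\tau^0_{2j-2}}^{\tau^0_{2j}}u^*dt.$$

Its lengths $\ell_i^*:=\ell_i(\bar\xi)$ are at most $\eta$, and $\|\bar\tau^0-\bar\xi\|^2\le T\eta$. For $\bar\tau\in\Lambda$ we write $\bar\delta:=\bar\tau-\bar\xi$, with $\delta_0=\delta_{N+1}=0$.

**Lemma 4.2.** If $\|\bar\delta\|^2\le D\eta$, then

$$\sum_i\ell_i^3\le C_D\eta^2,\qquad\sum_i\ell_i^2\le C_D\eta,\qquad\max_i\ell_i\le C_D\eta^{2/3}.$$

*Proof.* If $\ell_i\ge6\eta$, the open middle third of $I_i$ contains at least $\ell_i/(6\eta)$ of the points $\xi_l$. Each of them has $|\delta_l|\ge\ell_i/3$, because no $\tau_l$ lies inside $I_i$. Hence $\sum\ell_i^3\le36T\eta^2+54\eta\|\bar\delta\|^2$. The other two bounds follow, the first by the Cauchy-Schwarz inequality. ■

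The next lemma is the main estimate.

**Lemma 4.3.** For every $D>0$ there is $M_D$ such that the following hold whenever $\|\bar\delta\|^2\le D\eta$ and $\Delta\ge M_D\eta^2$.

(i) $\Delta\le C_D\Gamma$.

(ii) $\langle\bar h(\bar\tau),\bar\delta\rangle\le-\Delta+C_D\,\Gamma\,(\eta^2/\Delta)^{1/12}$.

*Proof.* Let $\psi_i=\phi^+$ for even $i$ and $\psi_i=\phi^-$ for odd $i$. Then $\omega=\psi_i$ inside $I_i$, and $q_i=\psi_i(\tau_i)-\psi_{i+1}(\tau_i)$.

*Step 1: a formula for $\bar h$.* We claim that

$$h_i=\psi_{i+1}(\tau_i)\mathbf 1_{\{\ell_{i+1}>0\}}-\psi_i(\tau_i)\mathbf 1_{\{\ell_i>0\}}. \tag{12}$$

Indeed, the right-hand side equals $-q_i+\mu_i-\mu_{i+1}$ with $\mu_i=\psi_i(\tau_i)\mathbf 1_{\{\ell_i=0\}}\ge0$. Put $h_0=h_{N+1}=0$. If $\ell_i=0$, then (12) gives $h_i-h_{i-1}\ge0$. Equality holds when $\mu_i>0$, because $\psi_i\psi_{i\pm1}=0$. These are the Kuhn-Tucker conditions that characterize $\bar h$.

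Let $P=\{i\ge2:\ell_i>0\}$, and define

$$a_i=\psi_i(\tau_{i-1}),\quad b_i=\psi_i(\tau_i),\quad v_i=\max\{a_i,b_i\},\quad\hat\delta_i=\max\{|\delta_{i-1}|,|\delta_i|\}.$$

At most one term in (12) is nonzero, and $\phi(T)=0$. Hence $\sum_Pv_i^2\le\gamma^2$, and $\phi^-(\tau_1)\le\gamma$ if $\ell_1>0$.

*Step 2: proof of (i), and reduction of (ii).* On $I_i$, the function $\psi_i$ exceeds its chord by at most $B\ell_i^2$. Lemmas 4.1 and 4.2 therefore give

$$\Delta\le\sum_P\frac{a_i+b_i}2\,\ell_i-\int_{\min\{2\ell_1,T\}}^T\omega^*dt+C_D(\eta^{2/3}\gamma+\eta^2). \tag{13}$$

By the Cauchy-Schwarz inequality, $\Delta\le C_D(\Gamma+\eta^2)$. For large $M_D\ge1$ this proves (i), and it also gives

$$R:=(\Gamma/\eta^2)^{1/4}\ge4.$$

Since $\delta_1\ge-\eta$, Eq. (12) yields $-\langle\bar h,\bar\delta\rangle\ge\sum_P(b_i\delta_i-a_i\delta_{i-1})-\eta\gamma$. Moreover,

$$b_i\delta_i-a_i\delta_{i-1}=\frac{a_i+b_i}2(\ell_i-\ell_i^*)+(b_i-a_i)\frac{\delta_i+\delta_{i-1}}2.$$

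Combining this with (13), we obtain

$$\Delta+\langle\bar h,\bar\delta\rangle\le S_1+S_2+C_D(\eta^{2/3}\gamma+\eta^2), \tag{14}$$

where

$$S_1=\sum_P\frac{a_i+b_i}2\,\ell_i^*-\int_{\min\{2\ell_1,T\}}^T\omega^*dt,\qquad S_2=\sum_P|b_i-a_i|\,\hat\delta_i.$$

To estimate these sums, put $\lambda=\eta R^3$ and $\beta=\Gamma\sqrt R$. Cut $[0,T]$ at the multiples of $\lambda$ into closed *windows*. Call a window *flat* if $|\dot\phi|\le2B\lambda$ on it, and *steep* otherwise. On a steep window $|\dot\phi|\ge B\lambda$, so $\phi$ is monotone there. Let $P_0$ be the set of $i\in P$ for which $I_i$ lies in a flat window.

*Step 3: the indices in $P_0$.* Their contribution to $S_2$ is at most $2B\lambda\sum\ell_i\hat\delta_i\le C_D\lambda\eta$.

For $S_1$, let $Y_i$ be the initial cycle to which the index $i$ belongs, so that $\xi_{i-1},\xi_i\in Y_i$. Let $u^{(i)}$ be $u^*$ for even $i$ and $1-u^*$ for odd $i$. Then $\int_{Y_i}u^{(i)}dt=\ell_i^*$. The integral in $S_1$ is at least the sum of $\int_{Y_i}\psi_iu^{(i)}dt$ over those $i\in P_0$ with $Y_i\subset[2\ell_1,T]$. For such $i$ and for $t\in Y_i$, Taylor's formula at the endpoints of $I_i$ gives

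$$\frac{a_i+b_i}2-\psi_i(t)\le2B\lambda(\hat\delta_i+\eta)+B(\hat\delta_i+\eta)^2.$$

Integrate this against $u^{(i)}$ and sum, using $\ell_i^*\le\eta$, $\sum\ell_i^*=T$, and $\|\bar\delta\|^2\le D\eta$. We find that these indices, together with the negative integral, contribute at most $C_D(\lambda\eta+\eta^2)$ to $S_1$.

For the other $i\in P_0$, the lengths $\ell_i^*$ add up to at most $2\ell_1+\eta$. They contribute at most $\gamma\sqrt{\eta(2\ell_1+\eta)}\le C_D\eta^{2/3}\gamma$.

*Step 4: the indices in $P\setminus P_0$.* Divide them into groups. The indices whose intervals lie in one steep window form a group. An index whose interval lies in no window forms a group by itself. Steep windows exist only if $\lambda<1$, so there are at most $C/\lambda$ groups. For a group $G$, let

$$v_G=\max_{i\in G}v_i,\qquad\delta_G=\eta+\max_{i\in G}\hat\delta_i.$$

Then $\sum_Gv_G^2\le\gamma^2$. Since $\phi^+$ and $\phi^-$ are monotone on a steep window, every group satisfies $\sum_{i\in G}|b_i-a_i|\le2v_G$. Thus $G$ contributes at most $2v_G\delta_G$ to $S_2$.

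In $S_1$, an index whose interval lies in no window contributes at most $v_G\eta$. All the indices with $v_i>\beta$ together contribute at most $\eta\gamma^2/\beta$. It remains to consider, in each steep window, the indices with $0<v_i\le\beta$. Their intervals meet the subinterval of the window on which $|\phi|\le\beta$, whose length is at most $2\beta/(B\lambda)$. If $i'$ and $i''$ are the first and last of these indices, then $\tau_{i''-1}-\tau_{i'}\le2\beta/(B\lambda)$, and so

$$\sum_{i=i'}^{i''}\ell_i^*\le\frac{2\beta}{B\lambda}+2\delta_G.$$

They therefore contribute at most $2\beta^2/(B\lambda)+2v_G\delta_G$. Altogether, the contribution of $P\setminus P_0$ to $S_1+S_2$ is at most

$$\frac{\Gamma^2}\beta+C\frac{\beta^2}{\lambda^2}+4\gamma\Big(\sum_G\delta_G^2\Big)^{1/2}. \tag{15}$$

*Step 5: a bound on $\sum_G\delta_G^2$.* The point is that a large displacement of one switching time is shared by many others. For each group choose $j=j(G)$ such that $\tau_j$ is an endpoint of one of its intervals and $|\delta_j|=\delta_G-\eta$. An open interval of length at most $\lambda$ meets at most two windows, and at most three of the intervals $I_i$ that lie in no window. It therefore contains $\tau_{j(G)}$ for at most five groups.

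Let $r\ge R\eta$, and suppose that $\delta_j\ge r$ for $j=j(G)$. The interval $(\tau_j-r,\ \tau_j-r+R\eta/2)$ lies in $(\xi_j,\ \tau_j-r/2)$, and it contains at least $R/2-1\ge R/4$ of the points $\xi_l$. Each of them has $l>j$, and hence $\delta_l\ge\tau_j-\xi_l\ge r/2$. Since $R\eta/2\le\lambda$, a given $l$ arises from at most five groups. The case $\delta_j\le-r$ is symmetric. Therefore

$$\#\{G:|\delta_{j(G)}|\ge r\}\le\frac{20}R\,\#\{l:|\delta_l|\ge r/2\}\qquad(r\ge R\eta).$$

Multiply by $2r$ and integrate, using the total number of groups for $r<R\eta$. This gives

$$\sum_G\delta_G^2\le\frac{CR^2\eta^2}\lambda+\frac CR\|\bar\delta\|^2\le\frac{C_D\,\eta}R.$$

*Step 6: conclusion.* By the choice of $R$, $\lambda$, and $\beta$,

$$\eta^2\le\lambda\eta=\beta^2/\lambda^2=\Gamma/R,\qquad\Gamma^2/\beta=\Gamma/\sqrt R.$$

Hence (14), Step 3, (15), and Step 5 give

$$\Delta+\langle\bar h,\bar\delta\rangle\le C_D\Gamma\,(R^{-1/2}+\eta^{1/6}).$$

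By (i), $R^{-1/2}\le C_D(\eta^2/\Delta)^{1/8}\le C_D(\eta^2/\Delta)^{1/12}$. Since $\Delta\le C$, also $\eta^{1/6}\le C(\eta^2/\Delta)^{1/12}$. This proves (ii). ■

We can now prove the main result.

**Proposition 4.1.** Let $m=2$ and let $\mathcal J$ be convex. For Algorithm 2.2, and for Algorithm 2.1 with $\rho\ge1/2$,

$$\Delta_k\le C\big(\eta^2+\min\{\eta/s_k,\ \sqrt\eta\,\gamma_k\}\big)\qquad\text{for every }k\ge1.$$

*Proof.* By Lemma 2.1 there is a constant $D_0\ge0$ such that

$$\sum_{j\le k}(\zeta_j^2\gamma_j^2-2\zeta_j\Delta_j)\le D_0\eta\qquad\text{for all }k.$$

Indeed, every term is nonpositive for Algorithm 2.1 with $\rho\ge1/2$, while $\sum_j\zeta_j^2\gamma_j^2\le C\eta$ for Algorithm 2.2. Put $D=T+D_0+1$, and let $M\ge M_D$ be a constant to be chosen.

We show by induction that $\|\bar\tau^k-\bar\xi\|^2\le D\eta$ as long as $\Delta_k>M\eta^2$. This is true for $k=0$. Suppose that it holds up to $k$, and that $\Delta_k>M\eta^2$. Since $\Pi$ is nonexpansive, Lemmas 2.1(i) and 4.3(ii) give, for $j\le k$,

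$$\|\bar\tau^{j+1}-\bar\xi\|^2\le\|\bar\tau^j-\bar\xi\|^2+(\zeta_j^2\gamma_j^2-2\zeta_j\Delta_j)+2C_D\,\zeta_j\Gamma_j(\eta^2/\Delta_j)^{1/12}.$$

By Lemma 4.3(i) we may apply (5) with $E=2^\nu M\eta^2$, $\nu=0,1,\ldots$. The last terms therefore add up to at most $C_D\eta\sum_\nu(2^\nu M)^{-1/12}$. Choose $M$, depending only on the constants, so that this is at most $\eta$. Then $\|\bar\tau^{k+1}-\bar\xi\|^2\le(T+D_0+1)\eta$, which completes the induction.

Consequently, either $\Delta_k\le M\eta^2$, or $\Delta_j\le C\Gamma_j$ for all $j\le k$. In the second case Lemma 2.2 also gives $\Delta_k\le C\eta/s_k$. ■

**Corollary 4.1.** Let $m=2$, let $\mathcal J$ be convex, and let the initial switching times be equally spaced. Then Algorithm 2.2 satisfies

$$J(\bar\tau^k)-J^*\le C\Big(\frac1k+\frac1{N^2}\Big).$$

If Algorithm 2.1, with $\rho\ge1/2$, stops by the rule $\|\bar h(\bar\tau^k)\|\le N^{-3/2}$, then $J(\bar\tau^k)-J^*\le C/N^2$.

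*Proof.* Here $\eta=2T/(N+1)$, and $s_k=ck/N$ for Algorithm 2.2. ■

For any $m$, the substitution $\eta=mT/(N+1)$, $s_k=ck/N$ in Propositions 3.1 and 3.2 gives the other two bounds stated in the abstract.

We remark that equal spacing is not essential. If $\bar\tau^0$ is drawn uniformly from $\Lambda$, each $\ell_i$ exceeds $t$ with probability $(1-t/T)^N$. Hence $\eta>\epsilon$ has probability at most $(N+1)e^{-N\epsilon/(mT)}$. Under the hypothesis of Proposition 3.2, the starting points from which Algorithm 2.2 misses $J^*$ by a given amount thus fill an exponentially small fraction of $\Lambda$.

## V. Examples

The first example shows that the order $N^{-2}$ is sharp, and that the results do not come from an absence of poor local minima.

**Proposition 5.1.** Let $n=1$, $g_1=-1$, $g_2=1$, $x_0=2$, $T=5$, and $L(x)=x^2/2$. Then $\mathcal J$ is convex, and the following hold.

(i) Every schedule with at most $N$ switches has $J-J^*\ge\frac98(N+1)^{-2}$.

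(ii) For every odd $N$, $J$ has a local minimum on $\Lambda$ at which $J-J^*=1/2$.

*Proof.* The state is affine in $u$, so $\mathcal J$ is convex. Every trajectory satisfies $x(t)\ge2-t$. Hence the optimal relaxed trajectory is $\max\{2-t,0\}$, and $J^*=4/3$.

An interval of length $\ell$ without switches costs at least $\ell^3/24$, and $[2,5]$ consists of at most $N+1$ such intervals. This gives (i).

For (ii), a single switch from mode 1 to mode 2 at time $2+a$ costs $(8+2a^3+(3-2a)^3)/6$. This has a local minimum at $a=1$, with value $11/6$. For that schedule, $\phi(t)=2p(t)=(2-t)^2-1>0$ on $[0,1)$. Write $N=2K-1$, and represent the same schedule by $\tau_{2j-1}=\tau_{2j}=j/K$ for $1\le j<K$, and $\tau_N=3$. Near this point $q_{2j}>0$ for all $j<K$. Starting from any nearby feasible point, we can therefore lower each $\tau_{2j}$ to $\tau_{2j-1}$ without increasing the cost. The result has a single switch, close to time $3$, and so it costs at least $11/6$. ■

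The second example is the one in [6, Section V]. Its dynamics are bilinear, so convexity is not apparent.

**Proposition 5.2.** Let $g_\alpha(x)=A_\alpha x$, $x_0=(1,1)^T$, and $L(x)=\|x\|^2/2$, where

$$A_1=\begin{pmatrix}-1&0\\1&2\end{pmatrix},\qquad A_2=\begin{pmatrix}1&1\\1&-2\end{pmatrix}.$$

Then $\mathcal J$ is convex for every $T>0$.

*Proof.* In the coordinates $y_1=x_1+x_2/6$ and $y_2=x_2$, the relaxed system becomes

$$\dot y_1=\big(2u-\tfrac56\big)y_1+\tfrac{17}{36}y_2,\qquad\dot y_2=y_1+\big(\tfrac{11}6-4u\big)y_2.$$

This is a positive system with the control on the diagonal, and we use the observation of [5] that the states of such systems are convex in $u$. Indeed, iterating the variation-of-constants formula expresses $y_j(t)$ as a convergent sum of integrals, with positive weights, of exponentials of affine functionals of $u$.

The convex cone $\mathcal K=\{x_1\ge0,\ 6x_2\ge x_1\}$ contains $x_0$, and it is invariant. To see this, note that $\dot x_1=u\ge0$ at $x=(0,1)^T$, and that $6\dot x_2-\dot x_1=54(1-u)+17u>0$ at $x=(6,1)^T$. On $\mathcal K$ we have $\partial L/\partial y_1=x_1\ge0$ and $\partial L/\partial y_2=x_2-x_1/6\ge0$. Thus $L$ is convex and componentwise nondecreasing in $y$ on $\mathcal K$, and so $L(x(t))$ is convex in $u$. ■

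Corollary 4.1 therefore applies to this system. Started from equally spaced times, gradient projection alone comes within $O(N^{-2})$ of the infimum over all modal sequences.

## VI. Conclusions

Gradient descent on the switching times of a long cyclic sequence, started from well-spread times, can replace mode insertion when the relaxed cost is convex. With equal initial spacing its limiting error is $O(1/N)$ for any number of modes, and of the optimal order $N^{-2}$ for two modes. These statements are unconditional for the fixed-step method. For the Armijo method they hold whenever the run does not jam, with $\rho\ge1/2$ in the two-mode bound.

Three questions remain open. We do not know whether the order $N^{-2}$ holds for three or more modes, since Eqs. (11) and (12) are specific to two. Without convexity, Proposition 3.1 concerns some iterate rather than the limit of the run, and we do not claim that its exponent is sharp. Finally, our bounds for Algorithm 2.1 are in terms of its accumulated step size and its stopping rule, and we have not bounded its number of iterations.
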